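\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\def\Hcal{{\mathcal H}}
\def\Ncal{{\mathcal N}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Sbb{{\mathbb S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Fast Rates for Convolutional Kernels with Pooling:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional kernels learn translation-invariant sums of local functions at a rate set by the dimension of a patch, and pooling reduces the number of samples they need.
\citet{bietti2022} established this by diagonalizing the kernel and then quoting a general risk bound for kernel ridge regression.
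We give a short proof that includes the risk bound.
It uses one leave-one-out identity and two second-moment computations, and needs no eigenbasis of the convolutional kernel, no concentration inequality and no operator convexity.
The constants are explicit, the target may be unbounded, and one argument covers the source exponents up to~$r=1$, beyond which the rate is false.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Convolutional models read a signal through small patches and average the responses over nearby positions.
Their kernel counterparts~\citep{mairal2016} make it possible to measure what each of these operations is worth statistically.
The fast-rate theorem of~\citet[Theorem~8]{bietti2022} does so for targets of the form~$f^*(x)=\sum_u g^*(x_u)$, where the~$x_u$ are independent patches.
It shows that the exponent of the learning rate is that of a problem on a single patch, and that pooling improves the sample complexity guarantee by a factor up to the number of patches.

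The original proof has three parts.
A Mercer decomposition of the convolutional kernel is built from the discrete Fourier basis and spherical harmonics.
The degrees of freedom and the approximation error are then computed in this basis.
Finally, both are inserted into a random-design bound quoted from~\citet{bach2021}, which contains all of the probabilistic work and rests on concentration of the empirical covariance operator.

We work instead with the Gram matrix of the training points and one test point.
This leads to a risk bound that accepts \emph{any} feature expansion of the kernel, so that the pooled features which define the model can be used as they are.
Our contributions are the following:
\begin{itemize}[leftmargin=0.5cm,itemsep=0pt]
\item We prove from first principles a bound for kernel ridge regression in terms of arbitrary, possibly correlated, features (Proposition~\ref{prop:krr}).
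\item We deduce the fast-rate theorem (Theorem~\ref{thm:main}) from two facts: the pooling weights sum to one, and variances add over independent patches.
\item We cover the whole range~$\frac{\alpha-1}{2\alpha}<r\le1$ of source exponents. The original statement has no upper limit on~$r$, while its proof applies for~$r\le1/2$. We check that the statement fails for~$r>1$ (Proposition~\ref{prop:saturation}).
\end{itemize}

\paragraph{Related work.}
\citet{favero2021} and~\citet{misiakiewicz2021} study one-layer convolutional kernels under other data distributions, also by diagonalizing them.
The classical analysis of ridge regression for~$1/2\le r\le1$ uses Bernstein-type inequalities for operators~\citep{caponnetto2007}.
Closest to our argument is that of~\citet{mourtada2022}, from whom we take the idea of replacing concentration by exchangeability~\citep[see also][Section~7.6]{bach2024}.
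Combining their bound with Bietti's diagonalization is the simplest earlier route to the theorem that we know.
They apply the Sherman--Morrison identity and matrix convexity to the bias and to the variance separately, and they point out that their bias bound is suboptimal in the range that corresponds to~$r>1/2$.
We leave out a point only once, use only the scalar Jensen inequality, and reach~$r=1$.
The leave-one-out identity itself is classical~\citep{craven1979}.
\citet{zhang2003}, \citet{sun2020} and~\citet[Theorem~5]{mohammadigohari2026} use leave-one-out arguments for targets outside the RKHS; those bounds are capacity-independent and do not give the exponent sought here.
In the bias term, we use the device of~\citet{smale2007} of comparing the population ridge solution with an empirical average of residual-weighted kernel sections.
That ridge regression saturates at~$r=1$ was proved in general by~\citet{li2023}.

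\section{One-Layer Convolutional Kernels}
\label{sec:background}

This section fixes the data model and the kernel, which are those of~\citet[Appendix~F]{bietti2022}.
Throughout,~$\|\cdot\|$ is the~$L^2$ norm of a function under the distribution of its argument.

\paragraph{Patches.}
Positions range over a cyclic group~$\Omega=\Z/|\Omega|\Z$.
A signal~$x=(x_u)_{u\in\Omega}$ consists of non-overlapping patches, which are independent and uniform on the sphere~$\Sbb^{d-1}$.

\paragraph{Patch kernel.}
Patches are compared by a continuous positive-definite kernel~$k(z,z')=\kappa(\langle z,z'\rangle)$ with~$\kappa(1)=1$, so that~$|k|\le1$.
Let~$T_\kappa$ be its integral operator.
Its Mercer expansion and its degrees of freedom are
\begin{equation}
\label{eq:mercer}
k(z,z')=\mu_0+\sum_{j\ge1}\mu_jY_j(z)Y_j(z'),
\qquad
\Ncal_\kappa(\lambda)=\sum_{j\ge1}\frac{\mu_j}{\mu_j+\lambda}.
\end{equation}
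Here the~$Y_j$ are the non-constant spherical harmonics, listed with a single index.
They are orthonormal and have mean zero, and~$T_\kappa 1=\mu_0$, $T_\kappa Y_j=\mu_jY_j$.

\paragraph{Pooling.}
A pooling filter is a vector~$h\in\R^\Omega$ with~$\|h\|_1=\sum_uh[u]=1$, that is, a probability vector.
It defines the convolutional kernel
\begin{equation}
\label{eq:kernel}
K_h(x,x')=\sum_{u,v,v'\in\Omega}h[u-v]\,h[u-v']\,k(x_v,x'_{v'}),
\end{equation}
which satisfies~$K_h(x,x)\le|\Omega|$.
We have~$1/|\Omega|\le\|h\|_2^2\le1$, the two extremes being global pooling ($h\equiv1/|\Omega|$) and no pooling (a Dirac filter).

\section{Generalization Properties}
\label{sec:generalization}

We first state a bound for general kernels, and then the fast-rate theorem.
The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Learning setting.}
Let~$(x_i,y_i)_{i=1}^n$ be i.i.d.\ copies of~$(x,y)$.
We assume that~$f^*(x)=\E[y|x]$ is square integrable and that~$\Var[y|x]\le\tau^2$.
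The risk~$R(f)=\E(y-f(x))^2$ then satisfies~$R(f)-R(f^*)=\|f-f^*\|^2$.
For a kernel~$K$ with RKHS~$\Hcal$ and~$\lambda>0$, kernel ridge regression (KRR) minimizes~$\frac1n\sum_i(y_i-f(x_i))^2+\lambda\|f\|_\Hcal^2$.
Its solution is
\begin{equation}
\label{eq:krr}
\hat f_\lambda=\sum_{i=1}^nc_iK(\cdot,x_i),
\qquad\text{where}\qquad
\hat f_\lambda(x_i)+n\lambda c_i=y_i\quad(1\le i\le n).
\end{equation}
We write~$Tf(x)=\E_{x'}[K(x,x')f(x')]$ for the integral operator of~$K$.

\begin{proposition}[KRR with arbitrary features]
\label{prop:krr}
Let~$K(x,x')=\sum_j\phi_j(x)\phi_j(x')$ for a countable family of real measurable functions~$\phi_j$, and suppose that~$K(x,x)\le n\lambda$ for all~$x$.
Let~$w\in L^2$ solve~$Tw+\lambda w=f^*$.
Then
\begin{equation}
\label{eq:krr_bound}
\E R(\hat f_\lambda)-R(f^*)\le9\lambda^2\|w\|^2+\frac{4\tau^2}{n}D(\lambda),
\qquad
D(\lambda):=\sum_j\frac{\|\phi_j\|^2}{\|\phi_j\|^2+\lambda}.
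\end{equation}
\end{proposition}

For a Mercer expansion,~$D(\lambda)$ is the usual number of degrees of freedom, but the~$\phi_j$ need not be orthogonal or even linearly independent.
To apply the bound, it is therefore enough to know the second moment of each feature and to solve one linear equation.

\paragraph{Invariant targets.}
For~$K_h$, both tasks reduce at once to a single patch.
This gives Theorem~8 of~\citet{bietti2022}, with an explicit constant and an explicit condition on~$n$.

\begin{theorem}[Fast rates with pooling]
\label{thm:main}
Let~$f^*(x)=\sum_{u\in\Omega}g^*(x_u)$, where~$g^*$ has mean zero, and suppose that:
\begin{itemize}[itemsep=0pt]
\item (capacity) $\Ncal_\kappa(\lambda)\le C_\kappa\lambda^{-1/\alpha}$ for all~$\lambda>0$, with~$\alpha\ge1$;\footnote{Unless~$\kappa$ is constant, letting~$\lambda\to\infty$ shows that the capacity condition forces~$\alpha\ge1$.}
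\item (source) $g^*=T_\kappa^rg_0$ with~$\|g_0\|\le C_*$ and~$\frac{\alpha-1}{2\alpha}<r\le1$.
\end{itemize}
Set~$\beta=\|h\|_2^{2/\alpha}$ for a general pooling filter, or~$\beta=1/|\Omega|$ for global pooling, and let~$\lambda=(\beta/n)^{\alpha/(2\alpha r+1)}$.
As soon as~$n\lambda\ge|\Omega|$, which holds for all large~$n$, KRR with the kernel~$K_h$ satisfies
\begin{equation}
\label{eq:main}
\E R(\hat f_\lambda)-R(f^*)\le C\,|\Omega|\left(\frac{\beta}{n}\right)^{\frac{2\alpha r}{2\alpha r+1}},
\qquad
C=9C_*^2+4\tau^2(1+C_\kappa).
\end{equation}
\end{theorem}

The constant~$C$ depends on neither~$|\Omega|$ nor~$h$.
Since~$\beta=1$ for a Dirac filter, global pooling reaches a given value of the bound with~$|\Omega|$ times fewer samples than no pooling.
If the eigenvalue attached to harmonics of degree~$\ell$ is of order~$\ell^{-\alpha(d-1)}$, the source condition with~$2\alpha r=2s/(d-1)$ is a Sobolev condition of order~$s$.
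The exponent in~\eqref{eq:main} is then~$2s/(2s+d-1)$, which involves only the dimension of a patch.

\paragraph{Range of the source exponent.}
The original proof bounds~$\min_g\{\|g-g^*\|^2+\lambda\|g\|_{\Hcal_k}^2\}$ by~$C_*^2\lambda^{2r}$, where~$\Hcal_k$ is the RKHS of~$k$.
This minimum equals~$\lambda\langle g^*,(T_\kappa+\lambda)^{-1}g^*\rangle\ge\lambda\|g^*\|^2/(1+\lambda)$, so that step requires~$r\le1/2$.
That proof also has a remainder in~$\|f^*\|_\infty$, which may be infinite when~$r<1/2$.
Theorem~\ref{thm:main} is free of both restrictions.
The condition~$r\le1$ is missing from the original statement, but it cannot be dropped, as the following instance of saturation~\citep{li2023} shows.
It plays no part in the proof of the theorem.

\begin{proposition}[Failure for~$r>1$]
\label{prop:saturation}
Let~$|\Omega|=1$, and suppose that the nonzero~$\mu_j$, $j\ge1$, once sorted, satisfy~$\mu_j\asymp j^{-\alpha}$ with~$\alpha>1$.
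Let~$y=Y_1(x)+\varepsilon$, with~$\varepsilon$ standard Gaussian and independent of~$x$.
Then there is~$c>0$ such that, for all large~$n$,
\[
\inf_{\lambda>0}\ \E R(\hat f_\lambda)-R(f^*)\ge c\,n^{-\frac{2\alpha}{2\alpha+1}}.
\]
\end{proposition}

Here the capacity condition holds with exponent~$\alpha$ and the source condition holds for every~$r$, so the rate in~\eqref{eq:main} is false for every~$r>1$.
The arc-cosine kernel is an example, with~$\alpha=(d+2)/(d-1)$~\citep{bach2017}.
Targets with~$r>1$ still obey Theorem~\ref{thm:main} with~$r=1$.

\section{Discussion and Concluding Remarks}
\label{sec:discussion}

The proof separates the two roles of the pooling filter.
Because~$\sum_uh[u]=1$, pooling leaves the bias bound for an invariant target unchanged.
Because the patches are independent, it multiplies the second moment of every centered feature by~$\|h\|_2^2$.
The Fourier coefficients of~$h$ are never needed.
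Like the original theorem, the result holds in expectation and concerns one layer with independent patches.
The descriptions of multi-layer RKHSs in~\citet{bietti2022} are separate results, which we neither use nor reprove.
That paper leaves fast rates for two layers open because pooling makes an eigenbasis hard to find.
Proposition~\ref{prop:krr} does not ask for one, although the equation~$Tw+\lambda w=f^*$ would no longer reduce to a single patch.

\appendix

\section{Proofs}
\label{sec:proofs}

Sections~\ref{sub:proof_krr} and~\ref{sub:proof_main} together form the complete proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:krr} (KRR with arbitrary features)}
\label{sub:proof_krr}

\begin{proof}
Draw an independent test input~$x_0$.
For a function~$f$, write~$\bm f=(f(x_0),\dots,f(x_n))$, and let~$|\cdot|$ be the Euclidean norm on~$\R^{n+1}$ or~$\ell^2$.
Set
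\[
t=n\lambda,\qquad G=(K(x_i,x_{i'}))_{0\le i,i'\le n},\qquad M=t(G+tI)^{-1},
\]
so that~$0\preceq M\preceq I$.
We must bound~$\E\Delta^2$, where~$\Delta=\hat f_\lambda(x_0)-f^*(x_0)$.

\medskip\noindent\textbf{Leaving one out.}
Let~$\varepsilon_i=y_i-f^*(x_i)$ and~$c=(0,c_1,\dots,c_n)$.
By~\eqref{eq:krr}, we have~$(G+tI)c=\bm f^*+(\Delta,\varepsilon_1,\dots,\varepsilon_n)$.
Multiplying by~$M$ and reading coordinate~$0$ gives
\begin{equation}
\label{eq:loo}
-M_{00}\,\Delta=(M\bm f^*)_0+\sum_{i=1}^nM_{0i}\,\varepsilon_i.
\end{equation}
By Cauchy--Schwarz,~$A_{00}(A^{-1})_{00}\ge1$ for any positive-definite matrix~$A$, so~$M_{00}\ge t/(G_{00}+t)\ge1/2$.
Given the inputs, the~$\varepsilon_i$ are independent and centered, with variances at most~$\tau^2$.
Moreover,~$\sum_{i\ge1}M_{0i}^2\le((I-M)^2)_{00}\le(I-M)_{00}$.
Hence
\begin{equation}
\label{eq:fixed}
\E\Delta^2\le4\E\big[(M\bm f^*)_0^2+\tau^2(I-M)_{00}\big]
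=4\,\frac{\E|M\bm f^*|^2}{n+1}+4\tau^2\,\frac{\E\Tr(I-M)}{n+1},
\end{equation}
where the equality holds because~$x_0,\dots,x_n$ are exchangeable.

\medskip\noindent\textbf{Variance.}
We have~$I-M=(G+tI)^{-1}G$ and~$G=\sum_j\bm\phi_j\bm\phi_j^\top$.
Since~$G$ dominates each term of this sum,
\[
\Tr(I-M)=\sum_j\bm\phi_j^\top(G+tI)^{-1}\bm\phi_j
\le\sum_j\bm\phi_j^\top(\bm\phi_j\bm\phi_j^\top+tI)^{-1}\bm\phi_j
=\sum_j\frac{|\bm\phi_j|^2}{|\bm\phi_j|^2+t}.
\]
The function~$s\mapsto s/(s+t)$ is concave and~$\E|\bm\phi_j|^2=(n+1)\|\phi_j\|^2$, so
\begin{equation}
\label{eq:variance}
\frac{\E\Tr(I-M)}{n+1}\le\sum_j\frac{\|\phi_j\|^2}{(n+1)\|\phi_j\|^2+n\lambda}\le\frac{D(\lambda)}{n}.
\end{equation}

\medskip\noindent\textbf{Bias.}
We replace~$T$ by its empirical version~$G/n$ in the equation~$f^*=Tw+\lambda w$.
Let~$\Phi(x)=(\phi_j(x))_j\in\ell^2$, and let~$S:\ell^2\to\R^{n+1}$ have rows~$\Phi(x_i)$, so that~$G=SS^*$.
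Define
\[
\xi_i=w(x_i)\Phi(x_i),\qquad\theta=\E\xi_0-\frac1n\sum_{i=0}^n\xi_i.
\]
Then~$(S\theta)_i=Tw(x_i)-(G\bm w)_i/n$.
Thus, almost surely,~$\bm f^*=(G+tI)\bm w/n+S\theta$, and
\begin{equation}
\label{eq:bias}
M\bm f^*=\lambda\bm w+MS\theta.
\end{equation}
The first term has~$\E|\lambda\bm w|^2=(n+1)\lambda^2\|w\|^2$.
For the second, the~$\xi_i$ are i.i.d.\ with~$\E|\xi_0|^2\le t\|w\|^2$, and~$\E\theta=-\E\xi_0/n$.
Therefore
\[
\E|\theta|^2=\frac{|\E\xi_0|^2+(n+1)(\E|\xi_0|^2-|\E\xi_0|^2)}{n^2}\le\frac{(n+1)\,t\,\|w\|^2}{n^2}.
\]
Also,~$\|MS\|_{\rm op}^2=\|MGM\|_{\rm op}\le\sup_{s\ge0}t^2s/(s+t)^2=t/4$, so that~$\E|MS\theta|^2\le\frac14(n+1)\lambda^2\|w\|^2$.
The triangle inequality in~\eqref{eq:bias} now gives~$\E|M\bm f^*|^2\le\frac94(n+1)\lambda^2\|w\|^2$.
Inserting this and~\eqref{eq:variance} into~\eqref{eq:fixed} proves~\eqref{eq:krr_bound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (fast rates with pooling)}
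\label{sub:proof_main}

\begin{proof}
The condition~$r>\frac{\alpha-1}{2\alpha}$ means~$\frac{\alpha}{2\alpha r+1}<1$, so~$n\lambda\to\infty$.
Once~$n\lambda\ge|\Omega|\ge K_h(x,x)$, Proposition~\ref{prop:krr} applies, and it remains to choose the features and to find~$w$.

\medskip\noindent\textbf{The features.}
Substituting~\eqref{eq:mercer} into~\eqref{eq:kernel} expands~$K_h$ in the constant feature~$\sqrt{|\Omega|\mu_0}$ and the pooled features
\[
\phi_{u,j}(x)=\sqrt{\mu_j}\sum_vh[u-v]\,Y_j(x_v),\qquad u\in\Omega,\ j\ge1.
\]
The summands are independent and centered, so~$\|\phi_{u,j}\|^2=\mu_j\|h\|_2^2$ and~$D(\lambda)\le1+|\Omega|\,\Ncal_\kappa(\lambda/\|h\|_2^2)$.
For global pooling,~$\phi_{u,j}$ does not depend on~$u$.
We then merge its~$|\Omega|$ copies into the single feature~$\sqrt{|\Omega|}\,\phi_{0,j}$, of squared norm~$\mu_j$, and get~$D(\lambda)\le1+\Ncal_\kappa(\lambda)$.
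In both cases, since~$|\Omega|\beta\ge1$ and~$\lambda\le1$,
\begin{equation}
\label{eq:dof}
D(\lambda)\le1+C_\kappa|\Omega|\beta\lambda^{-1/\alpha}\le(1+C_\kappa)|\Omega|\beta\lambda^{-1/\alpha}.
\end{equation}

\medskip\noindent\textbf{The function~$w$.}
Let~$q=(T_\kappa+\lambda)^{-1}g^*$ and~$w(x)=\sum_uq(x_u)$.
The function~$q$ has mean zero, because~$(\mu_0+\lambda)\E q=\E g^*=0$.
By independence of the patches,~$\E_{x'}[k(x_v,x'_{v'})w(x')]=T_\kappa q(x_v)$ for all~$v,v'$.
As the weights~$h$ sum to one,
\[
Tw(x)=\sum_{u,v,v'}h[u-v]\,h[u-v']\,T_\kappa q(x_v)=\sum_vT_\kappa q(x_v),
\]
and so~$Tw+\lambda w=f^*$.
For~$0\le r\le1$ and~$\mu\ge0$ we have~$\mu^r\lambda^{1-r}\le\mu+\lambda$.
Independence and the source condition thus give
\begin{equation}
\label{eq:source}
\lambda^2\|w\|^2=|\Omega|\,\|\lambda(T_\kappa+\lambda)^{-1}T_\kappa^rg_0\|^2\le|\Omega|\,C_*^2\lambda^{2r}.
\end{equation}

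Our choice of~$\lambda$ satisfies~$\beta\lambda^{-1/\alpha}/n=\lambda^{2r}=(\beta/n)^{2\alpha r/(2\alpha r+1)}$.
Inserting~\eqref{eq:dof} and~\eqref{eq:source} into~\eqref{eq:krr_bound} yields~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:saturation} (failure for~$r>1$)}

\begin{proof}
Here~$K_h=k$ and~$\|f^*\|=1$.
We keep the notation of Section~\ref{sub:proof_krr} and put~$\lambda_0=n^{-\alpha/(2\alpha+1)}$, so that~$1/n\le\lambda_0\le1$.
We show that~$\E\Delta^2\ge c\lambda_0^2$ for every~$\lambda>0$.

Suppose first that~$\lambda\ge\lambda_0$.
The identity~\eqref{eq:loo} holds for every~$\lambda$, and~$M_{00}\le1$.
Since~$\Tr G=n+1\le2n$, we have~$M\succeq\frac{\lambda}{\lambda+2}I\succeq\frac{\lambda_0}3I$.
Hence
\[
\E\Delta^2\ge\E(M\bm f^*)_0^2=\frac{\E|M\bm f^*|^2}{n+1}\ge\frac{\lambda_0^2}{9}.
\]

Suppose now that~$\lambda\le\lambda_0$.
Write~$\hat f_\lambda(x_0)=\sum_{i=1}^na_i(\lambda)y_i$, where~$a(\lambda)=(G'+n\lambda I)^{-1}(k(x_i,x_0))_{i=1}^n$ and~$G'$ is the Gram matrix of the training inputs.
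The noise contributes~$\E|a(\lambda)|^2$ to~$\E\Delta^2$, and~$|a(\lambda)|$ is non-increasing in~$\lambda$.
Thus~$\E\Delta^2\ge\E|a|^2$, where~$a=a(\lambda_0)$.
Let~$J=\{j\ge1:\mu_j\ge6\lambda_0\}$, so that~$|J|\asymp\lambda_0^{-1/\alpha}=n\lambda_0^2$ for large~$n$.
For~$j\in J$, Proposition~\ref{prop:krr} with the noiseless target~$Y_j$ gives
\[
\E\Big(\sum_{i=1}^na_iY_j(x_i)-Y_j(x_0)\Big)^2\le\frac{9\lambda_0^2}{\mu_j^2}\le\frac14,
\qquad\text{hence}\qquad
\E\sum_{i=1}^na_iY_j(x_i)Y_j(x_0)\ge\frac12.
\]
Summing over~$j\in J$, and using Cauchy--Schwarz and orthonormality, we obtain
\[
\frac{|J|}{2}\le\E\sum_{i=1}^na_i\sum_{j\in J}Y_j(x_i)Y_j(x_0)\le\sqrt{\E|a|^2}\,\sqrt{n|J|}.
\]
Therefore~$\E|a|^2\ge|J|/(4n)$, which is of order~$\lambda_0^2$.
\end{proof}

\end{document}
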